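\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prior}{p_{\mathrm{prior}}}
\newcommand{\target}{p_{\mathrm{target}}}
\newcommand{\fw}{\overrightarrow{\P}}
\newcommand{\bw}{\overleftarrow{\P}}

\title{An Elementary Convergence Proof\\ for Trust Region Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of trust region iterative proportional fitting
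(TR-IPF), which Koshizuka, Blessing, Zimmer, Pokutta and Richter recently
proposed for computing Schr\"odinger bridges from an unnormalized density.
Their proof combines mirror descent with a Fisher information expansion and
gives a rate at leading order in the trust region radius. We give a one-page
proof from a single identity for the Kullback-Leibler divergence and elementary
bounds on the logarithm. It yields the same leading constants, bounds the error
term explicitly and uniformly over the iterations, and does not need the trust
region constraint to be active.
\end{abstract}

\section{Introduction}

Consider the task of drawing samples from a density
$\target=e^{-\mathcal E}/\mathcal Z$ on $\R^d$ when only the energy
$\mathcal E$ is known. A Schr\"odinger bridge does this by steering a diffusion
from a simple law $\prior$ to $\target$, and it is classically computed by
iterative proportional fitting (IPF). To stabilize IPF, Koshizuka et
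al.~\cite{trsbs} confine each forward update to a Kullback-Leibler (KL) ball of
radius $\varepsilon$. The Lagrange multiplier of this constraint determines a
step size $\gamma_i\in(0,1]$.

Their convergence theorem \cite[Section~3.2 and Appendix~A.6]{trsbs} concerns
the terminal error $F(\P)=\KL(\P_T|\target)$ of the iterates $\P^i$. If the
constraint is always active and the log-weights have variance at most $M$, then
$F(\P^i)$ is nonincreasing and, to leading order as $\varepsilon\to0$,
\begin{equation}\label{eq:original}
\gamma_i\gtrsim\sqrt{2\varepsilon/M},\qquad
F(\P^I)-F(\P^*)\lesssim\frac{\KL(\P^*|\P^0)\sqrt M}{I\sqrt{2\varepsilon}},
\end{equation}
where $\P^*$ minimizes $F$ among path measures starting from $\prior$. The
proof identifies the iteration with mirror descent, derives a descent lemma
from a three-point identity and relative smoothness, and expands the KL
divergence along an exponential family.

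We obtain the theorem directly from the update formula. The normalizer in that
formula depends only on $X_0$, so its logarithm has the same mean under the
current iterate, the next iterate and $\P^*$. Comparing these means gives all
three conclusions. Our contributions are as follows.
\begin{enumerate}
\item We give a short, self-contained proof of the theorem, in a
non-asymptotic form that also covers inactive steps
(Proposition~\ref{prop:main}).
\item The detailed statement in \cite{trsbs} adds that the associated sampler,
when computed exactly, generates the TR-IPF iterates. We verify this by a
direct induction, without value functions (Proposition~\ref{prop:sampler}).
\end{enumerate}

\subsection{Related work}

For unit steps, the last-iterate $\mathcal O(1/I)$ rate of the marginal error
is due to L\'eger \cite{leger}, who viewed IPF as mirror descent. This view was
developed in \cite{aubin} and extended to general step sizes in \cite{karimi}.
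An older approach to unit steps bounds the total progress of the iteration by a
single entropy \cite{csiszar,ruschendorf}; see also \cite{altschuler},
\cite[Section~6]{nutz} and \cite[Section~4]{ghosal}. The first two parts of our
proof adapt that approach to damped steps. They use the known fact that a
geometric average minimizes a weighted sum of KL divergences
\cite{grosse,blessing,trsbs}.

Fixing the divergence between successive iterates is common in tempering
\cite{chopin}, and it was used for path measures with a fixed target in
\cite{blessing}. Both works, like \cite{trsbs}, relate the step size to a
variance through a local expansion. The third part of our proof replaces this
expansion by an inequality, which to our knowledge is new. Its ingredients are
familiar. Truncation and the quadratic bound on $-s-\log(1-s)$ are standard in
Bernstein-type estimates \cite{blm}, and \cite{maurer} bounds the entropy of a
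tilt by a variance for variables that are bounded above. The cancellation of a
potential against a shared marginal appears, e.g., in
\cite[Lemma~3.2]{ghosal}. The only earlier proof of \eqref{eq:original} that we
know is the one in \cite{trsbs}; we compare the two in
Appendix~\ref{app:relation}.

\section{Schr\"odinger bridges with a trust region}

Let $X$ be the coordinate process on $C([0,T],\R^d)$. We write $\P_t$ for the
law of $X_t$ under $\P$, and $f\P$ for the measure with density $f$ with
respect to $\P$. Let $\A$ be the set of path measures with $\P_0=\prior$, and
let $\P^*$ be any minimizer of $F$ on $\A$. Joining independent draws from
$\prior$ and $\target$ by a straight line shows that the minimum is zero. Hence
$F(\P^*)=0$ and $\P^*_T=\target$. Outside Section~\ref{sec:learning} and its
proof, $\prior$ and $\target$ may be arbitrary probability measures.

TR-IPF \cite[Algorithm~1]{trsbs} starts from some $\P^0\in\A$. Its backward
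half-step corrects the terminal marginal of $\P^i$ by reweighting:
\[
\Q^i:=w_i\P^i,\qquad w_i:=\frac{\dd\target}{\dd\P^i_T}(X_T),\qquad
\ell_i:=\log w_i .
\]
Its forward step minimizes $\KL(\P|\Q^i)$ over $\P\in\A$ subject to
$\KL(\P|\P^i)\le\varepsilon$, by taking a saddle point $(\P^{i+1},\lambda_i)$
of the Lagrangian. With $\gamma_i:=(1+\lambda_i)^{-1}\in(0,1]$, this means that
$\P^{i+1}$ minimizes
\[
J_i(\P):=\gamma_i\KL(\P|\Q^i)+(1-\gamma_i)\KL(\P|\P^i)
\]
over $\A$, and that
\begin{equation}\label{eq:slack}
\KL(\P^{i+1}|\P^i)\le\varepsilon,\quad\text{with equality if }\gamma_i<1 .
\end{equation}
The algorithm in \cite{trsbs} states the minimizer explicitly, as
\begin{equation}\label{eq:update}
\P^{i+1}=W_i\P^i,\qquad W_i:=\frac{w_i^{\gamma_i}}{Z_i},\qquad
Z_i:=\E_{\P^i}[w_i^{\gamma_i}\,|\,X_0].
\end{equation}
We rederive this formula in the course of the proof.

\section{Convergence of TR-IPF: explicit bounds}

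We can now state the main result. Its proof is in Appendix~\ref{app:main}.

\begin{proposition}[Non-asymptotic convergence of TR-IPF]\label{prop:main}
Let $(\P^i)$ be generated by TR-IPF with radius $\varepsilon>0$. Let $I\ge1$
and $M>0$, and assume that $\operatorname{Var}_{\P^i}(\ell_i)\le M$ for
$0\le i<I$. Then
\[
a:=\max\{2,\;F(\P^0)+\log(1/\varepsilon)\}
\]
is finite, and for all $0\le i<I$ we have $F(\P^{i+1})\le F(\P^i)$ and
\begin{equation}\label{eq:main}
\frac1{\gamma_i}\le\sqrt{\frac{M}{2\varepsilon}}+a,\qquad
F(\P^I)-F(\P^*)\le\frac{\KL(\P^*|\P^0)}{I}
\left(\sqrt{\frac{M}{2\varepsilon}}+a\right).
\end{equation}
\end{proposition}

The proof follows the number $c_i:=-\E_{\P^i}[\log Z_i]$, which is the minimal
value of $J_i$. We show that
\[
\gamma_iF(\P^{i+1})\le c_i\le\gamma_iF(\P^i),\qquad
\sum_{i<I}c_i\le\KL(\P^*|\P^0),
\]
which gives monotonicity and a rate in terms of the step sizes. To bound the
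step size, we compute $c_i$ under both $\P^i$ and $\P^{i+1}$ and equate the
results.

\paragraph{Leading order.}
The bounds \eqref{eq:main} are those of \eqref{eq:original} up to the factor
\[
1+a\sqrt{2\varepsilon/M}
=1+\mathcal O\big(\sqrt\varepsilon\,\log(1/\varepsilon)\big)
\qquad(\varepsilon\to0),
\]
which depends on neither $i$ nor $I$. Thus Proposition~\ref{prop:main} contains
\eqref{eq:original} with the same constants and under the same variance
hypothesis.

\paragraph{Speed.}
By monotonicity, the last iterate is also the best one. Its error is at most
$\Delta>0$ once $I\ge\KL(\P^*|\P^0)(\sqrt{M/(2\varepsilon)}+a)/\Delta$. For
small $\varepsilon$ this is the iteration count
$\mathcal O\big(\KL(\P^*|\P^0)\sqrt M/(\Delta\sqrt\varepsilon)\big)$ of
\cite{trsbs}.

\subsection{Learning the controls}\label{sec:learning}

The sampler of \cite{trsbs}, called TR-SBS, works with controls instead of path
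measures. Let $\sigma(t)$ be a continuous, invertible diffusion matrix. Denote
by $\fw^u$ the law of $\dd X_t=\sigma u\,\dd t+\sigma\,\dd B_t$ with
$X_0\sim\prior$. Denote by $\bw^v$ the law of the reverse-time equation with
drift $-\sigma v$, the same diffusion matrix and terminal law $\target$. The
reference process is $\P^{\mathrm{ref}}:=\fw^{0}$, and $k_{s,t}$ is the
Gaussian density of its increment $X_t-X_s$.

Exact TR-SBS starts from $u_0=v_0=0$. In iteration $i$ it sets
$w_i=\dd\bw^{v_i}/\dd\fw^{u_i}$, takes $\gamma_i$ from the trust region problem
for this pair of measures, and forms $W_i$ as in \eqref{eq:update}. It draws
endpoints from $\fw^{u_i}$, joins them by a reference bridge and weights the
path by $W_i$. Under the resulting law, for $0<t\le T$, the new controls
$u_{i+1}(\cdot,t)$ and $v_{i+1}(\cdot,t)$ are the least-squares regressions on
$X_t$ of
\begin{gather}
\sigma(t)^\top\Big[\sigma(T)^{-\top}
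\big((1-\gamma_i)u_i-\gamma_iv_i\big)(X_T,T)
-\gamma_i\nabla\mathcal E(X_T)\Big],\label{eq:ftarget}\\
\sigma(t)^\top\nabla\log k_{0,t}(X_t-X_0),\label{eq:btarget}
\end{gather}
respectively. In other words, they are the continuous versions of the
conditional expectations given $X_t$. For this to be well defined, we take
$\mathcal E\in C^1$, a positive prior density, integrable log-weights and
square-integrable regression targets. We prove the following in
Appendix~\ref{app:sampler}.

\begin{proposition}[Exact TR-SBS generates TR-IPF]\label{prop:sampler}
For exact TR-SBS, every $\fw^{u_i}$ has the bridges of $\P^{\mathrm{ref}}$, and
$(\fw^{u_i})_{i\ge1}$ is a TR-IPF sequence with backward half-steps
$\bw^{v_i}$. Moreover, $F(\fw^{u_1})\le\KL(\fw^{u_0}|\bw^{v_0})<\infty$.
\end{proposition}

Proposition~\ref{prop:main} therefore applies to the sampler with $\fw^{u_1}$
as the initial measure. The last bound is independent of $\varepsilon$, so the
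leading-order statement carries over as well.

\section{Conclusion and limitations}

The convergence theorem for TR-IPF follows from the update formula and
elementary inequalities, with an explicit error term. As in \cite{trsbs}, the
result assumes exact updates and a bound on the variance of the log-weights,
and it measures the error of the terminal marginal only. It does not cover
sampling error, clipped weights or imperfect regression. We have not optimized
the lower-order term $a$, although Remark~\ref{rem:example} shows that it
cannot be made independent of the initial measure.

\begin{thebibliography}{99}

\bibitem{altschuler}
J.~Altschuler, J.~Niles-Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn
iteration. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{aubin}
P.-C. Aubin-Frankowski, A.~Korba, and F.~L\'eger.
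Mirror descent with relative smoothness in measure spaces, with application to
Sinkhorn and EM. In \emph{Advances in Neural Information Processing Systems},
2022.

\bibitem{blessing}
D.~Blessing, J.~Berner, L.~Richter, C.~Domingo-Enrich, Y.~Du, A.~Vahdat, and
G.~Neumann. Trust region constrained measure transport in path space for
stochastic optimal control and inference. In \emph{Advances in Neural
Information Processing Systems}, 2025.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{chopin}
N.~Chopin, F.~R. Crucinio, and A.~Korba.
A connection between tempering and entropic mirror descent.
arXiv:2310.11914, 2023.

\bibitem{csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{The Annals of Probability}, 3(1):146--158, 1975.

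\bibitem{ghosal}
P.~Ghosal and M.~Nutz.
On the convergence rate of Sinkhorn's algorithm. arXiv:2212.06000, 2022.

\bibitem{grosse}
R.~B. Grosse, C.~J. Maddison, and R.~Salakhutdinov.
Annealing between distributions by averaging moments.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{jamison}
B.~Jamison. The Markov processes of Schr\"odinger.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete},
32:323--331, 1975.

\bibitem{karimi}
M.~R. Karimi, Y.-P. Hsieh, and A.~Krause.
Sinkhorn flow as mirror flow: A continuous-time framework for generalizing the
Sinkhorn algorithm. In \emph{International Conference on Artificial
Intelligence and Statistics}, 2024.

\bibitem{trsbs}
T.~Koshizuka, D.~Blessing, M.~Zimmer, S.~Pokutta, and L.~Richter.
A trust region approach for learning Schr\"odinger bridges.
arXiv:2611.11649, 2026.

\bibitem{leger}
F.~L\'eger. A gradient descent perspective on Sinkhorn. arXiv:2002.03758, 2020.

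\bibitem{leonard}
C.~L\'eonard.
A survey of the Schr\"odinger problem and some of its connections with optimal
transport. \emph{Discrete and Continuous Dynamical Systems},
34(4):1533--1574, 2014.

\bibitem{asbs}
G.-H. Liu, J.~Choi, Y.~Chen, B.~K. Miller, and R.~T.~Q. Chen.
Adjoint Schr\"odinger bridge sampler.
In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{maurer}
A.~Maurer. Thermodynamics and concentration. arXiv:1205.1595, 2012.

\bibitem{nutz}
M.~Nutz. \emph{Introduction to Entropic Optimal Transport}.
Lecture notes, Columbia University, 2022.

\bibitem{ruschendorf}
L.~R\"uschendorf. Convergence of the iterative proportional fitting procedure.
\emph{The Annals of Statistics}, 23(4):1160--1174, 1995.

\end{thebibliography}

\appendix

\section{Proofs and additional remarks}

\subsection{Notation and auxiliary results}

We use the convention $0\cdot\infty=0$. Let $\P=f\Q$ be probability measures.
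Since $x\log x$ is bounded below, the negative part of $\log f$ is
$\P$-integrable. For any $g$ with $\P$-integrable negative part, integrating
$\log x\le x-1$ at $x=e^g/f$ against $\P$ gives the usual entropy inequality
\begin{equation}\label{eq:entropy}
\E_\P[g]\le\KL(\P|\Q)+\E_\Q[e^g-1].
\end{equation}
The choice $g=0$ gives $\KL(\P|\Q)\ge0$, with equality only if $\P=\Q$. The
choice $g=\log\frac{\dd\P_T}{\dd\Q_T}(X_T)$ gives
$\KL(\P_T|\Q_T)\le\KL(\P|\Q)$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
The variance assumption makes $\ell_i$ integrable under $\P^i$. Hence $w_i>0$
almost surely and
\[
F(\P^i)=\KL(\P^i|\Q^i)=-\E_{\P^i}[\ell_i]<\infty .
\]
Also $\log Z_i$ is integrable, because
$\gamma_i\E_{\P^i}[\ell_i|X_0]\le\log Z_i\le Z_i$ and $\E_{\P^i}[Z_i]\le1$ by
Jensen's inequality. Being a function of $X_0$, it has the same mean $-c_i$
under every $\P\in\A$.

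\medskip\noindent\textbf{Part 1: Monotonicity.}
For $\P=f\P^i\in\A$, we integrate the identity
\[
\gamma_i\log(f/w_i)+(1-\gamma_i)\log f=\log(f/W_i)-\log Z_i
\]
against $\P$ and obtain
\begin{equation}\label{eq:identity}
J_i(\P)=\KL(\P\,|\,W_i\P^i)+c_i .
\end{equation}
If $\P\not\ll\P^i$, both sides are infinite. Since $\E_{\P^i}[W_i|X_0]=1$, the
measure $W_i\P^i$ lies in $\A$. It is thus the unique minimizer, which is
\eqref{eq:update}, and the minimum is $c_i$. As $\Q^i_T=\target$, passing to
terminal marginals gives $F(\P^{i+1})\le\KL(\P^{i+1}|\Q^i)$. Therefore
\begin{equation}\label{eq:sandwich}
\gamma_iF(\P^{i+1})\le J_i(\P^{i+1})=c_i\le J_i(\P^i)=\gamma_iF(\P^i).
\end{equation}

\medskip\noindent\textbf{Part 2: Total progress.}
We may assume $\KL(\P^*|\P^0)<\infty$. Since $\P^*_T=\target$, we have
$\E_{\P^*}[\ell_i]=\KL(\target|\P^i_T)\ge0$, and so
$\E_{\P^*}[\log W_i]\ge c_i$. The negative parts are integrable in both
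expectations. Apply \eqref{eq:entropy} to $\P^*$ and $\P^0$ with
$g=\sum_{i<I}\log W_i=\log\frac{\dd\P^I}{\dd\P^0}$, and then use
\eqref{eq:sandwich}:
\begin{equation}\label{eq:budget}
\KL(\P^*|\P^0)\ge\sum_{i<I}c_i\ge F(\P^I)\sum_{i<I}\gamma_i .
\end{equation}

\medskip\noindent\textbf{Part 3: The step size.}
Fix $i<I$, drop it from $\gamma,w,\ell,W,Z$, and write $\E=\E_{\P^i}$. If
$\gamma a\ge1$, the bound on $1/\gamma$ is immediate. Otherwise $\gamma<1$, so
$\E[W\log W]=\varepsilon$ by \eqref{eq:slack}. Center the log-weight and split
it at the level $a$:
\[
Y:=\ell+F(\P^i)=S+R,\qquad S:=\min\{Y,a\},\qquad R:=\max\{Y-a,0\}.
\]
The difference $\log W-\gamma Y=-\log Z-\gamma F(\P^i)$ has the same finite
mean under $\P^{i+1}$ and $\P^i$. In particular, $WY$ is integrable. Since
$\E[Y]=0$, equating the two means gives
\begin{equation}\label{eq:split}
\varepsilon=\E[\log W+\gamma WS]+\gamma\,\E[WR].
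\end{equation}

For the first term, $\log x\le x-1$ at $x=W(1-\gamma S)>0$ yields
\[
\log W+\gamma WS\le W-1-\log(1-\gamma S)
\le W-1+\gamma S+\frac{\gamma^2S^2}{2(1-\gamma a)} .
\]
The last step uses $-\log(1-s)=s+s^2\int_0^1\frac{t\,\dd t}{1-ts}$ with
$s=\gamma S\le\gamma a$. Here $\E[W]=1$, $\E[S]\le\E[Y]=0$ and
$\E[S^2]\le\E[Y^2]\le M$.

For the second term, $F(\P^i)\le F(\P^0)$ and the choice of $a$ give
$e^R-1\le e^{Y-a}\le\varepsilon w$. As $\E[w]=1$, inequality
\eqref{eq:entropy} for $\P^{i+1}$ and $\P^i$ gives
$\E[WR]\le\varepsilon+\E[e^R-1]\le2\varepsilon\le a\varepsilon$.

Inserting both estimates into \eqref{eq:split}, we find
\[
\varepsilon\le\frac{\gamma^2M}{2(1-\gamma a)}+\gamma a\varepsilon,
\qquad\text{that is,}\qquad
\Big(\frac1\gamma-a\Big)^2\le\frac{M}{2\varepsilon}.
\]
This is the first bound in \eqref{eq:main}. Together with \eqref{eq:budget} and
$F(\P^*)=0$, it gives the second.
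\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampler}}\label{app:sampler}

For a positive $\varphi\in C^1(\R^d)$, put $\varphi_t:=k_{t,T}*\varphi$ and
$\varphi_T:=\varphi$. If $\varphi_0$ is finite almost everywhere, define
\[
\P^\varphi:=\frac{\varphi(X_T)}{\varphi_0(X_0)}\,\P^{\mathrm{ref}},\qquad
\widehat\varphi_t:=k_{0,t}*(\prior/\varphi_0).
\]
This measure lies in $\A$, has the reference bridges, and has the marginal
densities $\varphi_t\widehat\varphi_t$. We use Doob's classical $h$-transform
formula in both time directions \cite{jamison,leonard}. It states that
$\P^\varphi=\fw^u$ for $u=\sigma^\top\nabla\log\varphi_t$, and that
$\P^\varphi(\cdot\,|X_T)=\bw^v(\cdot\,|X_T)$ for
$v=\sigma^\top\nabla\log\widehat\varphi_t$. The regression identities below
underlie \cite{asbs,trsbs}, and the recursion for the potential is that of
\cite{karimi}. We derive both.

\begin{proof}
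\textbf{Part 1: Regression identities.}
Under $\P^\varphi$ and given $X_t=x$, the endpoints $X_T$ and $X_0$ have the
densities
\[
y\mapsto\frac{k_{t,T}(y-x)\,\varphi(y)}{\varphi_t(x)},\qquad
z\mapsto\frac{k_{0,t}(x-z)\,\prior(z)}{\varphi_0(z)\,\widehat\varphi_t(x)} .
\]
If $\nabla\log\varphi(X_T)$ is integrable, differentiating the two convolutions
gives
\begin{equation}\label{eq:regression}
\begin{aligned}
\E_{\P^\varphi}[\nabla\log\varphi(X_T)\,|\,X_t]&=\nabla\log\varphi_t(X_t),\\
\E_{\P^\varphi}[\nabla\log k_{0,t}(X_t-X_0)\,|\,X_t]
&=\nabla\log\widehat\varphi_t(X_t),
\end{aligned}
\end{equation}
where the first identity is trivial at $t=T$.

To justify the differentiation, note that a Gaussian convolution of a
nonnegative function is a Gaussian times a Laplace transform, whose domain is
convex. If it is finite almost everywhere, it is therefore finite and smooth
everywhere, and derivatives may be put on the kernel. This applies to
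$\varphi_t$ and $\widehat\varphi_t$, whose product is a density. By the
integrability assumption it also applies to $k_{t,T}*|\nabla\varphi|$, so
Fubini's theorem gives $\nabla\varphi_t=k_{t,T}*\nabla\varphi$.

\medskip\noindent\textbf{Part 2: Induction.}
Suppose that there are positive $\varphi,\psi\in C^1$ with
\begin{gather*}
\fw^{u_i}=\P^\varphi,\qquad w_i\propto\frac{\target}{\varphi\psi}(X_T),\\
u_i(\cdot,T)=\sigma(T)^\top\nabla\log\varphi,\qquad
v_i(\cdot,T)=\sigma(T)^\top\nabla\log\psi,
\end{gather*}
where $\propto$ allows a positive factor depending on $X_0$. This holds for
$i=0$ with $\varphi=\psi=1$. Indeed, the two uncontrolled processes have the
same bridges and $k_{0,T}$ is even, so $w_0=\target(X_T)/\prior(X_0)$.

Put $\chi:=\varphi^{1-\gamma_i}(\target/\psi)^{\gamma_i}$. The weighted
sampling law is then $W_i\P^\varphi=\P^\chi$, and the target
\eqref{eq:ftarget} equals $\sigma(t)^\top\nabla\log\chi(X_T)$. By
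\eqref{eq:regression}, the regressions of \eqref{eq:ftarget} and
\eqref{eq:btarget} return
\[
u_{i+1}=\sigma^\top\nabla\log\chi_t,\qquad
v_{i+1}=\sigma^\top\nabla\log\widehat\chi_t .
\]
Hence $\fw^{u_{i+1}}=\P^\chi=W_i\fw^{u_i}$, which is the forward update. The
measure $\bw^{v_{i+1}}$ has terminal law $\target$ and the same conditional law
given $X_T$ as $\P^\chi$. It is therefore the backward half-step, with
$w_{i+1}=\frac{\target}{\chi\widehat\chi_T}(X_T)$. The induction continues with
$(\chi,\widehat\chi_T)$ in place of $(\varphi,\psi)$.

Finally, \eqref{eq:identity} does not require the weight to be a function of
$X_T$, so it also holds for the initial pair. It gives
$\gamma_0F(\fw^{u_1})\le J_0(\fw^{u_1})\le J_0(\fw^{u_0})
=\gamma_0\KL(\fw^{u_0}|\bw^{v_0})$, which is finite because $\log w_0$ is
integrable.
\end{proof}

\subsection{Relation to the original proof}\label{app:relation}

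The argument differs from that of \cite{trsbs} in three places.

\paragraph{Descent and rate.}
The original proof derives the update by the chain rule, recognizes it as a
mirror step for $F$, and combines a three-point identity with relative
smoothness and convexity. Here the single identity \eqref{eq:identity} gives
the update, the monotonicity and the progress per step. One application of
\eqref{eq:entropy} then sums the progress.

\paragraph{Step size.}
The original proof uses the second-order expansion of the KL divergence in a
conditional exponential family and neglects the remainder. For $i\ge1$ the base
measure $\P^i$ itself varies with $\varepsilon$, and the rate is used over a
number of steps of order $\varepsilon^{-1/2}$. The remainder must therefore be
controlled uniformly in both $X_0$ and $i$. Identity \eqref{eq:split} removes
the conditioning on $X_0$ before any estimate is made, so no such control is
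needed. The only tail information we use is $\E_{\P^i}[w_i]=1$, which holds
automatically.

\paragraph{Controls.}
To identify the sampler with the path space iteration, the original proof
appeals to a value function representation, obtained by martingale comparison
or from a Hamilton-Jacobi-Bellman equation, and to a cross-entropy
reformulation. For the convergence theorem, the induction in
Appendix~\ref{app:sampler} suffices.

\begin{remark}[The variance alone does not control the step]\label{rem:example}
Fix $\varepsilon$, let $X_0$ be deterministic, and let $X_T\in\{0,1\}$ with
$\P^0_T(\{1\})=L^{-2}$ and $\target(\{0\})=e^{-L}$. As $L\to\infty$, the two
values of $\ell_0$ differ by $\delta=\log\big((e^L-1)(L^2-1)\big)\sim L$, so
$\operatorname{Var}_{\P^0}(\ell_0)\to1$ and $F(\P^0)\sim L$. The mass
$q=\P^1_T(\{1\})$ satisfies
$2q\log L-\log2\le\KL(\P^1|\P^0)\le\varepsilon$, so $q\le1/2$ for large $L$. By
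\eqref{eq:update},
\[
\gamma_0\,\delta=\log\frac{q}{1-q}+\log(L^2-1)\le2\log L .
\]
Thus $\gamma_0\to0$ while the variance stays bounded. The step size bound in
Proposition~\ref{prop:main} must therefore involve a quantity besides
$\varepsilon$ and $M$, such as $F(\P^0)$.
\end{remark}

\end{document}
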